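\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
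\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Zero-sum stochastic linear-quadratic Stackelberg games with regime switching:
a short proof under uniform convexity-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wu, Li, Xiong and Zhang on the equilibrium and the value of a finite-horizon zero-sum stochastic linear-quadratic (SLQ, for short) Stackelberg game with Markovian regime switching. We keep their setting: bounded coefficients depending on time and regime, square-integrable random inhomogeneous terms, and uniform convexity-concavity. One truncation argument solves the coupled differential Riccati equations (CDREs, for short) of both the follower and the simultaneous-move game. One completion of squares then gives the leader's CDREs, the equilibrium and the value. The original theorem also assumes that the leader's CDREs are solvable. Here their solvability is part of the conclusion, in every dimension.
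\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 91A15, 49N10, 93E20.

\noindent\textbf{Keywords:} Stackelberg differential game, Regime switching, Indefinite Riccati equations, Completion of squares

\section{Introduction}

Riccati equations have been the main tool of SLQ control since Wonham \cite{Wonham}. Chen et al.\ \cite{CLZ} showed that the control weight may be indefinite when the control enters the diffusion. The solvability of the Riccati equation then becomes the central difficulty. Sun et al.\ \cite{SLY} solved the equation for uniformly convex costs by iterating Lyapunov equations, and Zhang et al.\ \cite{ZLX} carried this result over to regime switching. Wu et al.\ \cite{WLXZ26} recently allowed controlled jumps of the state at the switching times.

For zero-sum games with simultaneous moves, Sun \cite{Sun} solved the Riccati equation under uniform convexity-concavity, by trapping its solution between those of two one-player equations supplied by \cite{SLY}. Wu et al.\ \cite{WLZ} proved the regime-switching version by dimension extension, contraction and continuation.

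SLQ games with a leader and a follower go back to Bagchi and Ba\c{s}ar \cite{BB} and Yong \cite{Yong}. Sun et al.\ \cite{SWW} treated the homogeneous zero-sum game without switching. They reduced the leader's problem to the control of a backward stochastic differential equation (BSDE, for short), and solved it by the theory of \cite{LZ,SWX}. Afterwards they showed that, under uniform convexity-concavity, the Stackelberg equilibrium is the saddle point, and that the two players' Riccati solutions combine into that of the simultaneous-move game.

Wu, Li, Xiong and Zhang \cite{WLXZ} added regime switching and inhomogeneous terms. Their main result, \cite[Theorem 4.4]{WLXZ}, gives the unique equilibrium and its value, provided that the leader's CDREs are solvable. They prove this solvability for a scalar state under further conditions, and reduce the general case to a conjecture on an auxiliary system.

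We reprove that theorem without the proviso. Our argument compares with the earlier ones as follows.
\begin{itemize}
\item Firstly, the proof in \cite{WLXZ} imports the follower's solution from \cite{ZLX}. It then uses a forward-backward optimality system, an operator representation of the cost, a family of penalized control problems, a verification of the decoupling, and a separate calculation of the value. We need none of these.
\item Secondly, one could start from the Riccati theorem of \cite{Sun,WLZ}, but this would leave the hardest step to a citation. We prove it directly. We raise the follower's control weight and lower the leader's just enough to keep the matrix in the equation invertible. The result is an ordinary differential equation without singularities. A single inequality shows both that its solution does not blow up and that the weights were never changed. The one-player theorem is a special case of this argument instead of a prerequisite.
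\item Finally, \cite{SWW} connects the three Riccati equations after solving those of both players, and calls this connection its most technical part (Theorem 5.2 and Lemma 5.4 there). We \emph{define} the leader's solution as the difference of the other two. The leader's CDREs, the associated BSDE and the value integrand then appear as the quadratic, linear and constant parts of one polynomial.
\end{itemize}
The idea of relating the three equations and identifying the equilibrium with the saddle point belongs to \cite{SWW}. The lower bound on the cost and the short-interval test controls in Section \ref{sec-riccati} are adapted from \cite{SLY,ZLX}, and the comparison $P\le\Pi$ appears in \cite[Proposition 4.7]{Sun}. Truncation and completion of squares are standard devices. Our contribution is the particular truncation and the identity \eqref{master}, which together make the proof short.

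Under assumptions (H1)--(H4) of \cite{WLXZ}, recalled below, we prove the following.
\begin{itemize}
\item The leader's CDREs have a positive semi-definite solution with the invertibility property required in \cite{WLXZ}, and no other solution has this property (Theorem \ref{thm-Sigma}).
\item The Stackelberg equilibrium exists and is unique. It and its value are given by the formulas of \cite[Theorem 4.4]{WLXZ} (Theorem \ref{thm-main}).
\end{itemize}
Section \ref{sec-model} sets up the game, and Section \ref{sec-riccati} contains the truncation argument. Sections \ref{sec-follower} and \ref{sec-leader} treat the follower and the leader. Section \ref{sec-example} works out an example.

\section{Preliminaries and model formulation}\label{sec-model}

Let $W$ be a scalar Brownian motion and $\alpha$ an independent Markov chain on a finite set $\cS$, with deterministic generator $(\lambda_{jk}(s))$ integrable on $[0,T]$. Let $\mathbb F=(\mathcal F_s)$ be their augmented filtration. We write $\wt N=(\wt N_k)_{k\in\cS}$ for the compensated processes counting the jumps into each state. The space of square-integrable progressive processes is $L^2_{\mathbb F}$, and $\|\cdot\|$ is the $L^2$ norm of a process or a random variable. The symmetric $n\times n$ matrices form the space $\mathbb S^n$. We omit the arguments $(s,j)$ and $(s,\alpha(s))$, and relations involving the coefficients hold for a.e.\ $s$.

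The follower chooses $u_1\in\cU_1$ and the leader chooses $u_2\in\cU_2$, where $\cU_k=L^2_{\mathbb F}(0,T;\R^{m_k})$. Put $u=(u_1,u_2)$, $B=(B_1,B_2)$, $D=(D_1,D_2)$ and $R=\operatorname{diag}(R_1,R_2)$. The state equation and the criterion are
\begin{gather}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\quad\alpha(0)=i,\label{state}\\
J(x,i;u)=\E\Big\{\int_0^T\big[\ip{QX}{X}+\ip{Ru}{u}\big]ds+\ip{M(\alpha(T))X(T)+2m}{X(T)}\Big\}.\label{cost}
\end{gather}
We write $J_t(\eta;u)$ for the same criterion over $[t,T]$ when the state starts from a square-integrable $\mathcal F_t$-measurable value $X(t)=\eta$; the chain still starts at time $0$. A superscript $0$ on $J$ or $J_t$ means that $b=\sigma=m=0$.

\begin{definition}
A pair $(u_1^*,u_2^*)\in\cU_1\times\cU_2$ is a \emph{Stackelberg equilibrium} at $(x,i)$ if
\[
\inf_{u_1}J(x,i;u_1,u_2^*)=J(x,i;u_1^*,u_2^*)=V(x,i),\qquad\text{where}\quad V(x,i):=\sup_{u_2}\inf_{u_1}J(x,i;u_1,u_2).
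\]
\end{definition}

The following assumptions are in force throughout.

\smallskip
\textbf{(H1)} $A,B,C,D$ are bounded measurable functions of $(s,j)\in[0,T]\times\cS$, and $b,\sigma\in L^2_{\mathbb F}(0,T;\R^n)$.

\textbf{(H2)} $Q,R$ are bounded measurable symmetric functions of $(s,j)$, $M(j)\in\mathbb S^n$, and $m\in L^2_{\mathcal F_T}(\Omega;\R^n)$.

\textbf{(H3)} For some $\lambda_F>0$, $J^0(0,i;u_1,0)\ge\lambda_F\|u_1\|^2$ for all $u_1\in\cU_1$ and $i\in\cS$.

\textbf{(H4)} For some $\lambda_L>0$, $J^0(0,i;0,u_2)\le-\lambda_L\|u_2\|^2$ for all $u_2\in\cU_2$ and $i\in\cS$.
\smallskip

Besides It\^o's formula, we use two standard facts.
\begin{itemize}
\item Linear SDEs, and BSDEs $d\varphi=(K_1\varphi+K_2\theta+f)ds+\theta\,dW+\gamma\cdot d\wt N$, with bounded coefficients and square-integrable data have unique square-integrable solutions. The $L^2$ norm of $\sup_s|X(s)|$, or of $\sup_s|\varphi(s)|$, is at most a constant times that of the data. The constant depends only on $T$ and the coefficient bounds.
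\item An ordinary differential equation whose right side is integrable in time, and Lipschitz on bounded sets with an integrable constant, has a unique maximal absolutely continuous solution. If this solution is bounded, it is global.
\end{itemize}

For $\Pi\in\mathbb S^n$, $u\in\R^{m_1+m_2}$ and $\xi,y,z\in\R^n$, put $\mu=A\xi+Bu+b$, $g=C\xi+Du+\sigma$ and
\begin{equation}\label{h}
h_\Pi(\xi,u,y,z)=\ip{Q\xi}{\xi}+\ip{Ru}{u}+2\ip{\Pi\xi+y}{\mu}+\ip{\Pi g+2z}{g}.
\end{equation}
When $b=\sigma=y=z=0$, this equals $\ip{\cQ(\Pi)\xi}{\xi}+2\ip{\cL(\Pi)\xi}{u}+\ip{\cR(\Pi)u}{u}$, where
\[
\cQ(\Pi)=Q+\Pi A+A^\top\Pi+C^\top\Pi C,\qquad \cL(\Pi)=B^\top\Pi+D^\top\Pi C,\qquad \cR(\Pi)=R+D^\top\Pi D.
\]
Subscripts, as in $\cL_1$ and $\cR_{12}$, denote the blocks belonging to the two players. For a family $\Pi(s,j)$ we set $(\Lambda\Pi)(s,j)=\sum_k\lambda_{jk}(s)\Pi(s,k)$.

\begin{lemma}\label{lem-ito}
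Let $\Pi(\cdot,j):[t,T]\to\mathbb S^n$, $j\in\cS$, be absolutely continuous with $\Pi(T)=M$. Let $(\varphi,\theta,\gamma)$ be the square-integrable solution of $d\varphi=\beta\,ds+\theta\,dW+\gamma\cdot d\wt N$, $\varphi(T)=m$, where $\beta\in L^2_{\mathbb F}$. Then
\begin{equation}\label{ito}
J_t(\eta;u)=\E\ip{\Pi(t,\alpha(t))\eta+2\varphi(t)}{\eta}
+\E\int_t^T\big[\ip{(\dot\Pi+\Lambda\Pi)X+2\beta}{X}+h_\Pi(X,u,\varphi,\theta)\big]ds.
\end{equation}
\end{lemma}

\begin{proof}
The process $\Pi(s,\alpha(s))$ has finite variation and drift $\dot\Pi+\Lambda\Pi$, and $X$ is continuous. Apply It\^o's formula to $\ip{\Pi X+2\varphi}{X}$, add the running cost and take expectations. The stochastic integrals are martingales because $X$ and $\varphi$ have square-integrable suprema.
\end{proof}

\section{The solvability of the Riccati equations}\label{sec-riccati}

The CDREs of the simultaneous-move game and of the follower are
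\begin{align}
\dot\Pi+\Lambda\Pi+\cG(\Pi)&=0,\quad \Pi(T)=M,&&\text{where }\ \cG=\cQ-\cL^\top\cR^{-1}\cL,\label{RE-game}\\
\dot P+\Lambda P+\cG_F(P)&=0,\quad P(T)=M,&&\text{where }\ \cG_F=\cQ-\cL_1^\top\cR_{11}^{-1}\cL_1.\label{RE-F}
\end{align}
Their solvability is known \cite{ZLX,WLZ}. We give a direct proof, starting from the following observation. If a symmetric matrix $N$ has diagonal blocks $N_{11}\ge\delta I$ and $N_{22}\le-\delta I$ with $\delta>0$, then
\begin{equation}\label{inverse}
|Nu|\,|u|\ge\ip{Nu}{(u_1,-u_2)}=\ip{N_{11}u_1}{u_1}-\ip{N_{22}u_2}{u_2}\ge\delta|u|^2.
\end{equation}
Hence $N^{-1}$ exists and has operator norm at most $1/\delta$.

\begin{theorem}\label{thm-riccati}
Under (H1)--(H4), the CDREs \eqref{RE-game} and \eqref{RE-F} have solutions on $[0,T]$ such that
\begin{equation}\label{signs}
P\le\Pi,\qquad \lambda_FI\le\cR_{11}(P)\le\cR_{11}(\Pi),\qquad \cR_{22}(P)\le\cR_{22}(\Pi)\le-\lambda_LI.
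\end{equation}
In particular, $\cR(P)$ and $\cR(\Pi)$ have bounded inverses.
\end{theorem}

\begin{proof}
\emph{Step 1: truncation.} Fix $0<\delta<\min(\lambda_F,\lambda_L)$. Writing $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues, set
\[
r_1=\big(\delta-\lambda_{\min}(\cR_{11}(\Pi))\big)^+,\qquad
r_2=\big(\delta+\lambda_{\max}(\cR_{22}(\Pi))\big)^+,\qquad
N=\cR(\Pi)+\operatorname{diag}(r_1I,-r_2I).
\]
For every $\Pi\in\mathbb S^n$ we have $N_{11}\ge\delta I$ and $N_{22}\le-\delta I$. Since $N$ is Lipschitz in $\Pi$, \eqref{inverse} shows that $N^{-1}$ is bounded and Lipschitz in $\Pi$. Therefore \eqref{RE-game}, with $\cR^{-1}$ replaced by $N^{-1}$, has a maximal solution $\Pi$ running backward from $T$.

Let $t$ lie in its interval of existence. The gain $\Theta=-N^{-1}\cL(\Pi)$ is bounded on $[t,T]$, and \eqref{ito} with $\varphi=0$ gives
\begin{equation}\label{square}
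J_t^0(\eta;u)=\E\ip{\Pi(t,\alpha(t))\eta}{\eta}+\E\int_t^T\big[\ip{N(u-\Theta X)}{u-\Theta X}-r_1|u_1|^2+r_2|u_2|^2\big]ds.
\end{equation}
Take $u_2=0$ and the feedback control $u_1=\Theta_1X+v$, with $v\in\cU_1$. Then $u-\Theta X=(v,-\Theta_2X)$. Dropping the nonpositive terms that contain $N_{22}$ and $r_1$, we obtain
\begin{equation}\label{key}
J_t^0(\eta;u_1,0)\le\E\ip{\Pi(t,\alpha(t))\eta}{\eta}+\E\int_t^T\ip{N_{11}v-2N_{12}\Theta_2X}{v}\,ds.
\end{equation}

The construction is unchanged if we exchange the players and reverse the signs of $Q,R,M,\Pi$. This symmetry swaps (H3) and (H4). In what follows we fix $j\in\cS$ and start the chain from $j$, so that
\[
p(s):=\mathbb P(\alpha(s)=j)\ge\exp\int_0^s\lambda_{jj}(\tau)\,d\tau>0.
\]

\emph{Step 2: there is no blow-up.} By the SDE estimate, $J_t^0(\eta;u_1,0)$ is a quadratic form in $(\eta,u_1)$ bounded by a constant $K$ that does not depend on $t$. Applying (H3) to $u_1$ extended by zero on $[0,t)$, we find
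\[
J_t^0(\eta;u_1,0)\ge\lambda_F\|u_1\|^2-2K\|\eta\|\,\|u_1\|-K\|\eta\|^2\ge-(K+K^2/\lambda_F)\|\eta\|^2.
\]
Use \eqref{key} with $v=0$ and $\eta=\xi\mathbf 1_{\{\alpha(t)=j\}}$, $\xi\in\R^n$, and divide by $p(t)$. This gives $\Pi(t,j)\ge-(K+K^2/\lambda_F)I$. The symmetry gives a uniform upper bound. Thus $\Pi$ exists on all of $[0,T]$.

\emph{Step 3: the truncation is inactive.} Use \eqref{key} with $t=0$, $\eta=0$ and
\[
v(s)=e\,\mathbf 1_{[\tau,\tau+\varepsilon]}(s)\,\mathbf 1_{\{\alpha(s)=j\}},\qquad e\in\R^{m_1},\quad 0\le\tau<\tau+\varepsilon\le T.
\]
The SDE estimate gives $\sup_s\E|X(s)|^2=O(\varepsilon)$, so $\E\int_0^T|X||v|\,ds=O(\varepsilon^{3/2})$. Since $|u_1|^2\ge|v|^2+2\ip{\Theta_1X}{v}$, (H3) bounds the left side of \eqref{key} from below by $\lambda_F\|v\|^2-O(\varepsilon^{3/2})$. Hence
\[
\int_\tau^{\tau+\varepsilon}p(s)\,\ip{(N_{11}(s,j)-\lambda_FI)e}{e}\,ds\ge-O(\varepsilon^{3/2}).
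\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$ at a Lebesgue point $\tau$ of $p\,(N_{11}(\cdot,j)-\lambda_FI)$. We get $N_{11}\ge\lambda_FI$ a.e. But $r_1>0$ would force $\lambda_{\min}(N_{11})=\delta<\lambda_F$, so $r_1=0$ a.e. By symmetry, $N_{22}\le-\lambda_LI$ and $r_2=0$ a.e. Thus $N=\cR(\Pi)$, and $\Pi$ solves \eqref{RE-game}.

\emph{Step 4: the follower's equation.} Steps 1--3 remain valid when one player is absent, with that player's blocks deleted. Removing the leader gives a solution $P$ of \eqref{RE-F} with $\cR_{11}(P)\ge\lambda_FI$. For this solution, \eqref{square} shows that
\[
\E\ip{P(t,\alpha(t))\eta}{\eta}\le J_t^0(\eta;u_1,0)\qquad\text{for every }u_1.
\]
Combining this with \eqref{key} for $v=0$ and $\eta=\xi\mathbf 1_{\{\alpha(t)=j\}}$ yields $P\le\Pi$. The rest of \eqref{signs} follows because $\cR$ is monotone, and the last assertion follows from \eqref{inverse}.
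\end{proof}

\begin{remark}\label{rem-unique}
Each of \eqref{RE-game}, \eqref{RE-F} and \eqref{RE-L} below has at most one solution along which the inverse matrix in the equation is bounded. Indeed, by the formula $K_1^{-1}-K_2^{-1}=K_1^{-1}(K_2-K_1)K_2^{-1}$, the difference of two such solutions satisfies a linear Gronwall inequality with zero terminal value.
\end{remark}

\section{The follower's problem}\label{sec-follower}

From now on $P$ and $\Pi$ are those of Theorem \ref{thm-riccati}. We adopt the notation of \cite{WLXZ}:
\begin{align*}
\wh R_1&=R_1+D_1^\top PD_1,&\wh S_1&=B_1^\top P+D_1^\top PC,&\Xi&=D_1^\top PD_2,\\
\wh A&=\wh S_1^\top\wh R_1^{-1}B_1^\top-A^\top,&\wh C&=\wh S_1^\top\wh R_1^{-1}D_1^\top-C^\top,&\wh H&=\wh CPD_2-PB_2,\\
G&=B_1\wh R_1^{-1}B_1^\top,&S_1&=D_1\wh R_1^{-1}B_1^\top,&S_2&=\Xi^\top\wh R_1^{-1}B_1^\top-B_2^\top,\\
T_{11}&=D_1\wh R_1^{-1}D_1^\top,&T_{21}&=\Xi^\top\wh R_1^{-1}D_1^\top-D_2^\top,&T_{22}&=\Xi^\top\wh R_1^{-1}\Xi-\cR_{22}(P),\\
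q&=S_1^\top P\sigma-b,&\rho_1&=T_{11}P\sigma-\sigma,&\rho_2&=T_{21}P\sigma,
\end{align*}
together with $T_{12}=T_{21}^\top$ and $\wh f=\wh CP\sigma-Pb$. By \eqref{signs},
\[
\wh R_1\ge\lambda_FI,\qquad T_{22}\ge\lambda_LI.
\]
The second inequality recovers \cite[Lemma 4.1]{WLXZ}. We also put $\kappa=\ip{P\sigma}{\sigma}-\ip{T_{11}P\sigma}{P\sigma}$ and
\begin{align*}
\bar u_1(\xi,u_2,y,z)&=-\wh R_1^{-1}\ell,\qquad\text{where }\ \ell=\wh S_1\xi+\Xi u_2+B_1^\top y+D_1^\top(z+P\sigma),\\
L(y,z,u_2)&=\ip{Gy+2q}{y}+\ip{T_{11}z+2S_1y+2\rho_1}{z}+\ip{T_{22}u_2+2S_2y+2T_{21}z+2\rho_2}{u_2}.
\end{align*}

These symbols are the coefficients that arise on completing the square in $u_1$. By \eqref{h},
\[
h_P=h_P|_{u_1=0}+2\ip{\ell}{u_1}+\ip{\wh R_1u_1}{u_1}
=\ip{\wh R_1(u_1-\bar u_1)}{u_1-\bar u_1}+h_P|_{u_1=0}-\ip{\wh R_1^{-1}\ell}{\ell}.
\]
Sorting the last two terms by their degree in $\xi$ gives
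\begin{equation}\label{hP}
\begin{aligned}
h_P(\xi,u,y,z)&=\ip{\wh R_1(u_1-\bar u_1)}{u_1-\bar u_1}+\ip{\cG_F(P)\xi}{\xi}\\
&\quad-2\ip{\wh Ay+\wh Cz+\wh Hu_2+\wh f}{\xi}+\kappa-L(y,z,u_2).
\end{aligned}
\end{equation}
For $u_2\in\cU_2$, let $(Y,Z,\Gamma)$ solve
\[
dY=(\wh AY+\wh CZ+\wh Hu_2+\wh f)\,ds+Z\,dW+\Gamma\cdot d\wt N,\qquad Y(T)=m.
\]
As in \cite{WLXZ}, the leader's cost and value, which also depend on $x$, are
\[
J_L(m,i;u_2)=\E\int_0^TL(Y,Z,u_2)\,ds-2\ip{Y(0)}{x},\qquad V_L(m,i)=\inf_{u_2\in\cU_2}J_L(m,i;u_2).
\]

\begin{proposition}\label{prop-F}
Under (H1)--(H4), the follower's unique optimal reaction to $u_2$ is $\bar u_1(\bar X,u_2,Y,Z)$, where $\bar X$ solves \eqref{state} under this feedback. Moreover,
\begin{equation}\label{reduction}
\inf_{u_1}J(x,i;u_1,u_2)=\ip{P(0,i)x}{x}+\E\int_0^T\kappa\,ds-J_L(m,i;u_2).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem-ito} to $P$ and $(Y,Z,\Gamma)$, and use \eqref{hP} and \eqref{RE-F}. Then $J(x,i;u)$ equals the right side of \eqref{reduction} plus $\E\int_0^T\ip{\wh R_1(u_1-\bar u_1)}{u_1-\bar u_1}ds$, with $\bar u_1$ evaluated at $(X,u_2,Y,Z)$. This term is nonnegative and vanishes exactly for the stated control.
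\end{proof}

\section{The leader's problem}\label{sec-leader}

\subsection{Reduction to one identity}

Set $\Sigma=\Pi-P$. Again following the notation of \cite{WLXZ}, let
\begin{gather*}
\wt F=\wh C-\wh HT_{22}^{-1}T_{21},\qquad \wt S_1=S_1-T_{12}T_{22}^{-1}S_2,\\
\wt T_{11}=T_{11}-T_{12}T_{22}^{-1}T_{21},\qquad \wt\rho_1=\rho_1-T_{12}T_{22}^{-1}\rho_2,\\
\hT=I+\Sigma\wt T_{11},\qquad \hF=\wt F+\Sigma\wt S_1^\top,\qquad \hH=\wh H+\Sigma S_2^\top.
\end{gather*}
Lemma \ref{lem-master} will show that $\hT$ is invertible. With $a_0=\wt S_1y+\wt\rho_1$ and $w_0=S_2y+\rho_2$, define
\begin{align*}
\cG_L(\Sigma)&=\wh A\Sigma+\Sigma\wh A^\top+\Sigma G\Sigma-\hH T_{22}^{-1}\hH^\top-\hF\hT^{-1}\Sigma\hF^\top,\\
\beta(y,z)&=\wh Ay+\wh f+\Sigma(Gy+q)-\hH T_{22}^{-1}w_0+\hF\hT^{-1}(z-\Sigma a_0),\\
c(y,z)&=\ip{Gy+2q}{y}-\ip{T_{22}^{-1}w_0}{w_0}-\ip{\hT^{-1}\Sigma a_0}{a_0}+\ip{\hT^{-1}z}{2a_0+\wt T_{11}z}.
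\end{align*}
We also need the following affine functions of $(\xi,y,z)$:
\begin{equation}\label{feedback}
\begin{aligned}
Y&=\Sigma\xi+y,&\quad a&=\hF^\top\xi+a_0,&\quad w&=\hH^\top\xi+w_0,\\
Z&=\hT^{-1}(z-\Sigma a),&\quad \hat u_2&=-T_{22}^{-1}(w+T_{21}Z),&\quad \hat u_1&=\bar u_1(\xi,\hat u_2,Y,Z).
\end{aligned}
\end{equation}
The next lemma is pointwise linear algebra, valid for arbitrary values of $b$ and $\sigma$.

\begin{lemma}\label{lem-master}
Under (H1)--(H4), $\hT$ has a bounded inverse, and for all $\xi,u,y,z$,
\begin{equation}\label{master}
h_\Pi(\xi,u,y,z)=\ip{\cR(\Pi)(u-\hat u)}{u-\hat u}+\ip{(\cG_F(P)-\cG_L(\Sigma))\xi}{\xi}-2\ip{\beta(y,z)}{\xi}+\kappa-c(y,z).
\end{equation}
At $u=\hat u$, the drift and the diffusion of the state are
\begin{equation}\label{closed}
\hat\mu=-\big(\wh A^\top\xi+GY+\wt S_1^\top Z-S_2^\top T_{22}^{-1}w+q\big),\qquad
\hat g=-(\hT^{-1})^\top(a+\wt T_{11}z).
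\end{equation}
\end{lemma}

\begin{proof}
Note that $a=\wt F^\top\xi+\wt S_1Y+\wt\rho_1$ and $w=\wh H^\top\xi+S_2Y+\rho_2$. For $\zeta\in\R^n$, consider
\[
u\longmapsto h_P(\xi,u,Y,\zeta)=h_P(\xi,u,Y,0)+2\ip{\zeta}{g}.
\]
Its quadratic part is the invertible matrix $\cR(P)$. So it has a unique critical point $u^\zeta$, and
\begin{equation}\label{shift}
u^\zeta=u^0-\cR(P)^{-1}D^\top\zeta.
\end{equation}
Differentiating \eqref{hP} in $u_1$ and then in $u_2$ gives
\[
u_1^\zeta=\bar u_1(\xi,u_2^\zeta,Y,\zeta),\qquad u_2^\zeta=-T_{22}^{-1}(w+T_{21}\zeta).
\]
By \eqref{h}, the gradients of $h_P$ in its last two arguments are $2\mu$ and $2g$. Differentiating \eqref{hP} in these arguments at $u=u^\zeta$ therefore gives
\begin{equation}\label{mug}
\begin{aligned}
-\mu&=\wh A^\top\xi+GY+S_1^\top\zeta+S_2^\top u_2^\zeta+q=\wh A^\top\xi+GY+\wt S_1^\top\zeta-S_2^\top T_{22}^{-1}w+q,\\
-g&=\wh C^\top\xi+S_1Y+T_{11}\zeta+T_{12}u_2^\zeta+\rho_1=a+\wt T_{11}\zeta.
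\end{aligned}
\end{equation}
Since $g=C\xi+Du^\zeta+\sigma$, comparison with \eqref{shift} shows that $\wt T_{11}=D\cR(P)^{-1}D^\top$. From $\cR(\Pi)=\cR(P)+D^\top\Sigma D$ we then get $\hT\Sigma D=\Sigma D\cR(P)^{-1}\cR(\Pi)$, and so
\[
\hT\big(I-\Sigma D\cR(\Pi)^{-1}D^\top\big)=\hT-\Sigma\wt T_{11}=I.
\]
Thus $\hT^{-1}$ exists and is bounded, and $\hT^{-1}\Sigma$ is symmetric.

Now take $\zeta=Z$, so that $u^Z=\hat u$ and $\hat g=-a-\wt T_{11}Z$. The definition of $Z$ says precisely that $Z=z+\Sigma\hat g$. Substituting this into the formula for $\hat g$ gives $\hT^\top\hat g=-(a+\wt T_{11}z)$. Together with \eqref{mug}, this proves \eqref{closed}.

By \eqref{h},
\[
h_\Pi(\xi,u,y,z)=h_P(\xi,u,Y,0)+\ip{\Sigma g+2z}{g}.
\]
At $\hat u$, the last term has $u$-gradient $2D^\top(\Sigma\hat g+z)=2D^\top Z$, which is also that of $2\ip{Z}{g}$. Hence $\hat u=u^Z$ is the critical point of $h_\Pi(\xi,\cdot,y,z)$. This accounts for the first term of \eqref{master}, and it remains to compute the critical value. By \eqref{shift}, $h_P(\xi,\hat u,Y,0)=h_P(\xi,u^0,Y,0)+\ip{\wt T_{11}Z}{Z}$. Using \eqref{hP} and \eqref{closed} in the last step below, we obtain
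\begin{align*}
h_\Pi(\xi,\hat u,y,z)&=h_P(\xi,u^0,Y,0)+\ip{\wt T_{11}Z}{Z}+\ip{Z+z}{\hat g}\\
&=h_P(\xi,u^0,Y,0)-\ip{a}{Z}+\ip{z}{\hat g}\\
&=\ip{\cG_F(P)\xi}{\xi}-2\ip{\wh AY+\wh f}{\xi}+\kappa-\ip{GY+2q}{Y}+\ip{T_{22}^{-1}w}{w}\\
&\quad+\ip{\hT^{-1}\Sigma a}{a}-\ip{\hT^{-1}z}{2a+\wt T_{11}z}.
\end{align*}
Insert $Y$, $a$ and $w$ from the first line of \eqref{feedback}. The parts of degree two, one and zero in $\xi$ are $\ip{(\cG_F(P)-\cG_L(\Sigma))\xi}{\xi}$, $-2\ip{\beta(y,z)}{\xi}$ and $\kappa-c(y,z)$, respectively.
\end{proof}

\begin{theorem}\label{thm-Sigma}
Under (H1)--(H4), $\Sigma=\Pi-P\ge0$ solves the leader's CDREs
\begin{equation}\label{RE-L}
\dot\Sigma+\Lambda\Sigma=\cG_L(\Sigma),\qquad\Sigma(T)=0.
\end{equation}
It is the unique solution for which $(I+\Sigma\wt T_{11})^{-1}$ is bounded.
\end{theorem}

\begin{proof}
For $b=\sigma=y=z=0$, the critical value of $h_\Pi$ in $u$ is $\ip{\cG(\Pi)\xi}{\xi}$. Hence \eqref{master} gives
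\begin{equation}\label{GGG}
\cG(\Pi)=\cG_F(P)-\cG_L(\Sigma).
\end{equation}
Subtracting \eqref{RE-F} from \eqref{RE-game} now yields \eqref{RE-L}. The other claims follow from \eqref{signs}, Lemma \ref{lem-master} and Remark \ref{rem-unique}.
\end{proof}

\subsection{Construction of the equilibrium}

Let $(\varphi,\theta,\gamma)$ solve the linear BSDE
\begin{equation}\label{bsde}
d\varphi=\beta(\varphi,\theta)\,ds+\theta\,dW+\gamma\cdot d\wt N,\qquad\varphi(T)=m.
\end{equation}
Let $\phi^*$ solve the linear SDE
\begin{equation}\label{sde}
\left\{
\begin{aligned}
d\phi^*&=\big(-\wh A^\top\phi^*+GY^*+\wt S_1^\top Z^*-S_2^\top T_{22}^{-1}w^*+q\big)ds+(\hT^{-1})^\top(a^*+\wt T_{11}\theta)\,dW,\\
\phi^*(0)&=-x,
\end{aligned}
\right.
\end{equation}
where the starred quantities are those of \eqref{feedback} at $(\xi,y,z)=(-\phi^*,\varphi,\theta)$:
\begin{align*}
Y^*&=\varphi-\Sigma\phi^*,& a^*&=\wt S_1\varphi+\wt\rho_1-\hF^\top\phi^*,\\
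Z^*&=\hT^{-1}(\theta-\Sigma a^*),& w^*&=S_2\varphi+\rho_2-\hH^\top\phi^*.
\end{align*}
Both equations have bounded coefficients and square-integrable data.

\begin{theorem}\label{thm-main}
Under (H1)--(H4), the game has exactly one Stackelberg equilibrium at each $(x,i)\in\R^n\times\cS$, namely
\begin{equation}\label{equilibrium}
\left\{
\begin{aligned}
u_1^*&=-\wh R_1^{-1}\big(\wh S_1X^*+\Xi u_2^*+B_1^\top Y^*+D_1^\top Z^*+D_1^\top P\sigma\big),\\
u_2^*&=T_{22}^{-1}\big(\hH^\top-T_{21}\hT^{-1}\Sigma\hF^\top\big)\phi^*
-T_{22}^{-1}\big[T_{21}\hT^{-1}(\theta-\Sigma\wt S_1\varphi-\Sigma\wt\rho_1)+S_2\varphi+\rho_2\big].
\end{aligned}
\right.
\end{equation}
Here $X^*=-\phi^*$, and $X^*$ coincides with the process $\bar X$ of Proposition \ref{prop-F} for $u_2=u_2^*$. The values are
\begin{align}
V(x,i)&=\ip{P(0,i)x}{x}+\E\int_0^T\kappa\,ds-V_L(m,i),\label{V}\\
V_L(m,i)&=-\ip{\Sigma(0,i)x+2\varphi(0)}{x}+\E\int_0^Tc(\varphi,\theta)\,ds.\label{VL}
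\end{align}
\end{theorem}

\begin{proof}
Put $X^*=-\phi^*$. Then \eqref{equilibrium} says that $u^*=\hat u(X^*,\varphi,\theta)$, and this control belongs to $\cU_1\times\cU_2$. By \eqref{closed} and \eqref{sde}, $X^*$ is the state \eqref{state} driven by $u^*$.

Apply Lemma \ref{lem-ito} to $\Pi$ and $(\varphi,\theta,\gamma)$, and insert \eqref{master}. By \eqref{RE-game}, \eqref{GGG} and \eqref{bsde}, every term containing $X$ outside the square cancels. Thus, for every admissible $u$ with state $X$,
\begin{equation}\label{final}
J(x,i;u)=V^*+\E\int_0^T\big\langle\cR(\Pi)\big(u-\hat u(X,\varphi,\theta)\big),\,u-\hat u(X,\varphi,\theta)\big\rangle\,ds,
\end{equation}
where
\[
V^*=\ip{\Pi(0,i)x+2\varphi(0)}{x}+\E\int_0^T\big(\kappa-c(\varphi,\theta)\big)ds.
\]
Since $\hat u$ is the critical point of $h_\Pi$, its coefficient of $\xi$ is $\Theta=-\cR(\Pi)^{-1}\cL(\Pi)$. For $u=u^*+v$ we therefore have $u-\hat u(X,\varphi,\theta)=v-\Theta(X-X^*)$. Here $X-X^*$ is the homogeneous state driven by $v$ from $0$. By \eqref{square}, in which $r_1=r_2=0$ and $N=\cR(\Pi)$, the last term of \eqref{final} equals $J^0(0,i;v)$. Hence
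\[
J(x,i;u^*+v)=V^*+J^0(0,i;v)\qquad\text{for all }v\in\cU_1\times\cU_2.
\]
In particular $J(x,i;u^*)=V^*$, and (H3) and (H4) give
\begin{align*}
J(x,i;u_1,u_2^*)&\ge V^*+\lambda_F\|u_1-u_1^*\|^2,\\
\inf_{u_1}J(x,i;u_1,u_2)\le J(x,i;u_1^*,u_2)&\le V^*-\lambda_L\|u_2-u_2^*\|^2.
\end{align*}
These inequalities show that $u^*$ is a Stackelberg equilibrium and that $V(x,i)=V^*$. For any equilibrium $(u_1,u_2)$, the second one forces $u_2=u_2^*$, and then the first forces $u_1=u_1^*$.

Since $u_1^*$ is the optimal reaction to $u_2^*$, Proposition \ref{prop-F} gives $X^*=\bar X$. Taking the supremum over $u_2$ in \eqref{reduction} gives \eqref{V}. Comparing \eqref{V} with $V(x,i)=V^*$ gives \eqref{VL}.
\end{proof}

\begin{remark}
Written out in full, \eqref{RE-F}, \eqref{RE-L}, \eqref{bsde} and \eqref{sde} are equations (7), (45), (46) and (47) of \cite{WLXZ}. The equation for $\bar X$ is (11) there, and \eqref{VL} is the formula of \cite[Theorem 4.3]{WLXZ}. So Theorem \ref{thm-main} contains every conclusion of \cite[Theorem 4.4]{WLXZ}. By Theorem \ref{thm-Sigma}, the hypothesis on $\Sigma$ made there follows from (H1)--(H4).
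\end{remark}

\section{An example}\label{sec-example}

The solvability criterion of \cite[Theorem 5.2]{WLXZ} requires $n=1$ and an invertible $\wt T_{11}$. The following example needs neither.

\begin{example}
Let $A,C,Q,B_1,D_2,b,\sigma,m$ vanish, and let $M=-I$, $R_1=I+D_1^\top D_1$ and $R_2\le-I$. The bounded coefficients $B_2$, $D_1$, $R_2$ may depend on time and regime, but we suppose that $\Delta=-B_2R_2^{-1}B_2^\top\ge0$ is a constant matrix. It\^o's isometry gives $J^0(0,i;u_1,0)=\|u_1\|^2$, and clearly $J^0(0,i;0,u_2)\le-\|u_2\|^2$. Hence (H3) and (H4) hold.

Equation \eqref{RE-game} becomes $\dot\Pi+\Lambda\Pi+\Pi\Delta\Pi=0$, and in every regime
\[
P=-I,\qquad\Pi(s)=-\big(I+(T-s)\Delta\big)^{-1},\qquad\Sigma(s)=I-\big(I+(T-s)\Delta\big)^{-1}.
\]
The matrix $\wt T_{11}=D_1D_1^\top$ may be singular. We have $\varphi=\theta=0$ and $u^*=\Theta X^*$, so $\dot X^*=\Delta\Pi X^*$ and $\Pi X^*$ is constant. Therefore
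\[
u_1^*=0,\qquad u_2^*=R_2^{-1}B_2^\top(I+T\Delta)^{-1}x,\qquad V(x,i)=-\ip{(I+T\Delta)^{-1}x}{x}.
\]
The case $n=T=\Delta=1$ contains \cite[Example 6.1]{WLXZ} and gives the same $\Sigma(s)=(s-1)/(s-2)$. The value is $\frac12x^2-x^2$; the term $\frac12x$ printed there should read $\frac12x^2$.
\end{example}

\end{document}
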